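\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cut}{\operatorname{cut}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Which Log-supermodular Distributions\\ Can Perturb-and-MAP Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a log-supermodular model with the logistic ``perturb-and-MAP'' bound amounts to fitting a sampler, which minimizes a submodular function plus a random linear term. We ask whether this sampler can reproduce the data distribution, when that distribution is log-supermodular and all submodular functions are available. We show that this is always possible with at most three variables, and that it fails with four, for logistic noise and for every other i.i.d.\ noise with a smooth positive log-concave density. The failure extends to ordinary image models: there is a ferromagnetic Ising model on the square grid which, under any coupling, differs from every logistic submodular sampler on a constant expected fraction of the pixels. Latent variables remove the obstruction. With enough of them, perturbed graph cuts represent every strictly log-supermodular distribution exactly, and we determine the closure of the class that they represent. As a by-product, optimal transport from a Gaussian to a totally positive density need not preserve the coordinatewise order.
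\end{abstract}

\section{Introduction}

A submodular function of binary variables can be turned into a probability distribution in two ways. One may use it as an energy, which gives a \emph{log-supermodular} model~\cite{DK}. One may also add a random linear term and minimize, which gives a \emph{perturb-and-MAP} model~\cite{HJ,PY,TAZ}. The first construction has an explicit density up to normalization. The second can be sampled exactly by a single submodular minimization.

Shpakova and Bach~\cite{SB} use the second construction to learn the first. They replace the log-partition function by the bound of~\cite{HJ}, written with logistic perturbations, and maximize the resulting lower bound on the likelihood. Their optimality conditions match moments of the data with moments of the perturbed minimizer, so the object being fitted is the sampler. For a fixed function the two constructions give different distributions, with different dependence structures~\cite{GHJ}. Learning, however, may select another function and thereby compensate for the bias of the sampler~\cite{LDG}. Its one restriction is that the function has to remain submodular.

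This raises the following question. \emph{Given unlimited log-supermodular data, and all submodular functions as features, does the learned sampler reproduce the data distribution?} Equivalently, is every log-supermodular distribution the law of the minimizer of some submodular function plus logistic noise?

There are reasons to expect so. Without the submodularity constraint, every positive distribution is obtained. This follows from semi-discrete optimal transport~\cite{AHA,CGS}; see~\cite{CH} for the case of one perturbation per configuration. With the constraint, the Gaussian analogue of the statement is true, and so is its linearization at the uniform distribution. To our knowledge, the constrained question has not been studied. Our results are as follows:

\begin{itemize}
\item[--] In Section~\ref{sec:small}, we show that the answer is positive in dimension $D$ if and only if $D\leqslant 3$. A single explicit family on four variables is a counterexample for every smooth i.i.d.\ noise with full support and finite mean.
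\item[--] In Section~\ref{sec:grid}, we give a counterexample in the family used in the experiments of~\cite{SB}, namely a grid cut plus a modular term. Every logistic submodular sampler is at Hamming--Wasserstein distance $\Omega(D)$ from it.
\item[--] In Section~\ref{sec:latent}, we allow latent variables. Perturbed graph cuts then represent all strictly log-supermodular distributions and, up to closure, exactly the monotone images of product measures.
\end{itemize}

\section{Submodular samplers and logistic learning}

This section fixes the notation and reduces the question to the submodularity of a transport potential.

\subsection{Submodular functions}

For $f:\{0,1\}^D\to\rb$, let $\partial_i f(y)$ be the value of $f$ with $y_i$ set to $1$ minus its value with $y_i$ set to $0$. For $i\neq j$, let $\partial_{ij}=\partial_i\partial_j$. The function $f$ is submodular if $\partial_{ij}f(y)\leqslant0$ for all $i\neq j$ and all $y$; see~\cite{Bach}. A positive distribution $p$ is log-supermodular if $\partial_{ij}\log p\geqslant 0$ everywhere, and \emph{strictly} log-supermodular if all these inequalities are strict. Marginals of log-supermodular distributions are log-supermodular~\cite{KR}. A \emph{graph cut} is a function $\sum_{i<j}\alpha_{ij}|y_i-y_j|-t^\top y$ with $\alpha_{ij}\geqslant0$. Vectors are ordered coordinatewise, and ``monotone'' means order-preserving.

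\subsection{Perturb-and-MAP samplers}

Throughout, the coordinates of $z\in\rb^D$ are i.i.d., with a density $\rho$ which is positive, of class $C^2$, and has a finite first moment. The main example is the logistic density $\rho(u)=e^{-u}/(1+e^{-u})^2$. For any function $f$, define
\[
y_f(z)\in\arg\max_{y\in\{0,1\}^D}\{z^\top y-f(y)\},
\qquad
A_\rho(f)=\E\max_{y\in\{0,1\}^D}\{z^\top y-f(y)\}.
\]
The maximizer is unique outside a finite union of hyperplanes, and we denote its law by $Q_f$. If $f$ is submodular, there is a largest maximizer, and it is a monotone function of $z$~\cite{Topkis}. We always break ties in this way.

The \emph{regret} of a configuration $y$ is
\[
R_f(z,y)=\big[z^\top y_f(z)-f(y_f(z))\big]-\big[z^\top y-f(y)\big]\geqslant0 .
\]
Taking expectations shows that $y_f$ is an optimal transport map:
\begin{equation}\label{eq:ot}
\E\, z^\top Y\leqslant \E\, z^\top y_f(z)
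\quad\text{for every coupling of $z$ with a vector $Y\sim Q_f$.}
\end{equation}

Conversely, if a function is not submodular, monotone decisions must incur some regret for it.

\begin{lemma}\label{lem:order}
Let $g:\{0,1\}^k\to\rb$ be a function which is not submodular. There are an open ball $\Omega\subset\rb^k$, a vector $v\geqslant0$ and a number $r>0$ such that
\[
R_g(u,y)+R_g(u+v,y')\geqslant r
\qquad\text{for all $u\in\Omega$ and all $y\leqslant y'$.}
\]
\end{lemma}

\begin{proof}
Let $\partial_{ij}g(x)=\delta>0$. Choose the coordinates of $u$ outside $\{i,j\}$ large in absolute value, with signs that force the maximizer to agree with $x$ there. On the remaining square, the objective is $\xi_iy_i+\xi_jy_j-\delta y_iy_j$ plus a constant, where $(\xi_i,\xi_j)$ is a translate of $(u_i,u_j)$. Its unique maximizer is $(1,0)$ at $\xi=(\delta/2,0)$, and $(0,1)$ at $\xi=(\delta/2,\delta)$. Take $u$ corresponding to the first point and $v=\delta e_j$. No pair $y\leqslant y'$ makes both regrets vanish, and the claim follows by continuity in $u$.
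\end{proof}

\subsection{The function that learning estimates}

The algorithm of~\cite{SB} minimizes
\[
J_p(f)=\E_{x\sim p}f(x)+A_\rho(f)
\]
over a finitely generated cone of submodular functions, with $\rho$ logistic and $p$ the empirical distribution. The unconstrained problem is the dual of a semi-discrete transport problem. The next lemma is standard in that setting~\cite{AHA,CGS}, and we include its short proof.

\begin{lemma}\label{lem:homeo}
The map $f\mapsto Q_f$ is a homeomorphism from $\{f:f(0)=0\}$ onto the set of positive distributions. Its inverse sends $p$ to the unique minimizer $f_p$ of $J_p$ on this space.
\end{lemma}

\begin{proof}
We have $Q_f(y)>0$, because $y$ is the maximizer when all $(2y_i-1)z_i$ are large. Since the maximizer is almost surely unique, the convex function $A_\rho$ is differentiable, hence $C^1$, with gradient $-Q_f$. The minimizers of $J_p$ are therefore the solutions of $Q_f=p$. One exists because
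\begin{equation}\label{eq:coercive}
J_p(f)\geqslant \E_pf-\min f-\E\|z\|_1\geqslant(\min p)\,\|f\|_\infty-\E\|z\|_1 .
\end{equation}
If $Q_f=Q_g$, then $\E R_f(z,y_g(z))+\E R_g(z,y_f(z))=0$, so $y_f=y_g$ almost everywhere. When the other coordinates of $z$ are large enough to impose the values of $y$, the $i$-th coordinate of $y_f$ switches at $z_i=\partial_if(y)$. Thus $\partial_if=\partial_ig$ for all $i$, and $f=g$. Finally, if $p_n\to p$, then (\ref{eq:coercive}) and $J_{p_n}(f_{p_n})\leqslant A_\rho(0)$ show that $f_{p_n}$ is bounded. Each of its limit points solves $Q_f=p$, so $f_{p_n}\to f_p$.
\end{proof}

We call a positive distribution $p$ \emph{representable} if $p=Q_f$ for a submodular $f$, that is, if $f_p$ is submodular. In that case, minimizing $J_p$ over all submodular functions returns an exact sampler for $p$. Otherwise no choice of submodular features does.

\subsection{A Gaussian example}

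Consider the analogous problem on $\rb^D$ with standard Gaussian noise. The law $\mathcal N(0,\Sigma)$ is obtained from $f(y)=\frac12y^\top\Sigma^{-1/2}y$. If this law is log-supermodular, we can write $\Sigma^{-1}=\lambda(I-N)$, where $\lambda>0$ and $N$ has non-negative entries and norm less than one. The matrix $(I-N)^{1/2}=I-\frac12N-\frac18N^2-\cdots$ has non-positive off-diagonal entries. Hence $f$ is submodular, in every dimension.

\section{The dimension threshold}
\label{sec:small}

In this section, we prove that binary variables behave differently.

\begin{proposition}\label{prop:threshold}
\begin{itemize}
\item[(a)] If $\rho$ is log-concave and $D\leqslant3$, every log-supermodular distribution on $\{0,1\}^D$ is representable.
\item[(b)] For every $\rho$ and all sufficiently small $\varepsilon>0$, the log-supermodular distribution on $\{0,1\}^4$ given by
\begin{equation}\label{eq:peps}
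p_\varepsilon(y)\propto e^{\varepsilon h(y)},\qquad h(y)=y_1y_3y_4+(1-y_2)(1-y_3)(1-y_4),
\end{equation}
is not representable. Counterexamples exist for all $D\geqslant4$.
\end{itemize}
\end{proposition}

Translating the noise adds a modular term to $f_p$, and rescaling it multiplies $f_p$ by a positive constant. In the proof we may thus assume that $\rho$ has median $0$ and that $\rho(0)=1/2$. We write $\beta=-\rho'(0)$ and $s_i=2y_i-1$.

\subsection{Expansion around the uniform distribution}

\begin{lemma}\label{lem:expansion}
For fixed $D$, as $\theta:\{0,1\}^D\to\rb$ tends to zero,
\[
\log Q_{-\theta}=-D\log2+\cL\theta+\cC(\theta)+O(\|\theta\|_\infty^3),
\]
where
\[
\cL\theta=\sum_i s_i\,\partial_i\theta,\qquad
\cC(\theta)=\sum_i\Big(\beta s_i-\frac12\Big)(\partial_i\theta)^2-\frac12\sum_{i<j}\big(s_is_j\,\partial_{ij}\theta\big)_+^2 .
\]
\end{lemma}

\begin{proof}
Fix $y$ and put $\delta=\|\theta\|_\infty$. Flipping the coordinate $i$ of $y$ decreases $z^\top y+\theta(y)$ by $w_i=s_i(z_i+\partial_i\theta(y))$. Flipping a set $S$ decreases it by $\sum_{i\in S}w_i-c_S$, where $c_S=O(\delta)$ is deterministic and $c_{\{i,j\}}=s_is_j\partial_{ij}\theta(y)$. The configuration $y$ is the unique maximizer if and only if all these decreases are positive.

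The $w_i$ are independent. With $u=\partial_i\theta(y)$, Taylor's formula gives $\P(w_i>0)=\frac12(1+s_iu+\beta s_iu^2)+O(\delta^3)$, so that
\[
\log\P(w_i>0)=-\log2+s_iu+\big(\beta s_i-\tfrac12\big)u^2+O(\delta^3).
\]
Condition on all $w_i$ being positive. They remain independent, with densities $1+O(\delta)$ on intervals $[0,O(\delta)]$. The constraint for $S$ can fail only if $w_i=O(\delta)$ for all $i\in S$. A failure for a set with at least three elements, or for two distinct pairs, thus has probability $O(\delta^3)$. The constraint for $\{i,j\}$ fails on a triangle, of probability $\frac12(c_{\{i,j\}})_+^2+O(\delta^3)$. The conditional probability that no constraint fails is therefore $1-\frac12\sum_{i<j}(c_{\{i,j\}})_+^2+O(\delta^3)$. Taking logarithms gives the result.
\end{proof}

The operator $\cL$ multiplies the monomial $\prod_{i\in S}s_i$ by $2|S|$. It is thus invertible modulo constants, and
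\begin{equation}\label{eq:commute}
\partial_{ij}\cL=(4+\cL)\,\partial_{ij}.
\end{equation}
Since $-\cL$ generates the random walk on the hypercube, its resolvent $(4+\cL)^{-1}$ preserves non-negativity. Hence $\cL^{-1}$ preserves supermodularity, and there is no obstruction at first order.

\subsection{At most three variables}

\begin{lemma}\label{lem:boundary}
Let $\rho$ be log-concave and $D\in\{2,3\}$. If $f$ is submodular and $\partial_{ij}f(y)=0$ for some $i,j,y$, then $\partial_{ij}\log Q_f(y)\leqslant0$.
\end{lemma}

\begin{proof}
If $D=2$, then $f$ is modular and $Q_f$ is a product. Let $D=3$ and $\{i,j\}=\{1,2\}$. The substitution $(y,z)\mapsto(1-y,-z)$ preserves the hypotheses, so we may assume $y_3=1$. Write $V(x)=z^\top x-f(x)$. There are translates $\xi_1,\xi_2,\zeta$ of $z_1,z_2,z_3$ and constants $a,b,c$ such that
\begin{align*}
V(x_1,x_2,1)-V(0,0,1)&=\xi_1x_1+\xi_2x_2,\\
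V(x_1,x_2,0)-V(0,0,1)&=-\zeta+(\xi_1-a)x_1+(\xi_2-b)x_2+c\,x_1x_2 .
\end{align*}
Submodularity of $f$ gives $0\leqslant c\leqslant\min\{a,b\}$. The maximum of the first line is $(\xi_1)_++(\xi_2)_+$. The maximum of the second line is at least $-\zeta+(\xi_1-a)_++(\xi_2-b)_+$. Equality holds if $\xi_2<0$, because the coefficient $\xi_2-b+cx_1$ of $x_2$ is then negative. It holds likewise if $\xi_1<0$.

Put $r_1=(\xi_1)_+-(\xi_1-a)_+$, $r_2=(\xi_2)_+-(\xi_2-b)_+$ and $H(r)=\P(\zeta>-r)$. Comparing the two maxima yields
\begin{align*}
Q_f(0,0,1)&=\P(\xi_1<0)\,\P(\xi_2<0)\,H(0),\\
Q_f(1,0,1)&=\P(\xi_2<0)\,\E\big[1_{\xi_1>0}H(r_1)\big],\\
Q_f(0,1,1)&=\P(\xi_1<0)\,\E\big[1_{\xi_2>0}H(r_2)\big],\\
Q_f(1,1,1)&\leqslant\E\big[1_{\xi_1>0}1_{\xi_2>0}H(r_1+r_2)\big].
\end{align*}
The function $H$ is log-concave because $\rho$ is. As $r_1,r_2\geqslant0$, we have $H(0)H(r_1+r_2)\leqslant H(r_1)H(r_2)$. By independence of $\xi_1$ and $\xi_2$, it follows that $Q_f(0,0,1)Q_f(1,1,1)\leqslant Q_f(1,0,1)Q_f(0,1,1)$.
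\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}(a)]
The case $D=1$ follows from Lemma~\ref{lem:homeo}. For $D\in\{2,3\}$, the strictly log-supermodular distributions form a connected set, since their logarithms form a convex set modulo constants. By Lemma~\ref{lem:homeo}, the corresponding functions $f_p$ form a connected set as well. By Lemma~\ref{lem:boundary}, this set avoids the boundary of the submodular cone.

It also meets the interior of that cone. Indeed, for $f=-\eta\sum_{i<j}s_is_j+\mathrm{const}$ and small $\eta>0$, Lemma~\ref{lem:expansion} gives $\partial_{ij}\log Q_f=16\eta+O(\eta^2)>0$. The whole set therefore lies inside the cone. An arbitrary log-supermodular $p$ is the limit, as $\eta\downarrow0$, of the strictly log-supermodular distributions proportional to $p(y)\exp(\eta\sum_{i<j}y_iy_j)$. We conclude by continuity of $p\mapsto f_p$.
\end{proof}

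\subsection{Four variables}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}(b)]
Both terms of $h$ are supermodular, and $\partial_{12}h=0$. Put $\eta=\varepsilon/96$ and $\theta=-f_{p_\varepsilon}$. Since $Q_0$ is uniform, Lemma~\ref{lem:homeo} shows that $\theta\to0$ as $\eta\to0$. By Lemma~\ref{lem:expansion},
\begin{equation}\label{eq:match}
\cL\theta+\cC(\theta)+O(\|\theta\|_\infty^3)=96\,\eta\, h+\mathrm{const}.
\end{equation}
In the variables $s_i$, we have
\[
96h=24+12(s_1-s_2)+12(s_1+s_2)(s_3+s_4)+24s_3s_4+12(s_1-s_2)s_3s_4 .
\]
Thus $96h=24+\cL G$, with
\[
G=6(s_1-s_2)+3(s_1+s_2)(s_3+s_4)+6s_3s_4+2(s_1-s_2)s_3s_4 .
\]
Inverting $\cL$ in (\ref{eq:match}) and using $\theta(0)=0$ gives $\|\theta\|_\infty=O(\eta+\|\theta\|_\infty^2)$. Hence $\theta=O(\eta)$, and then $\theta=\eta G+\mathrm{const}+O(\eta^2)$. Consequently $\cC(\theta)=\eta^2\cC(G)+O(\eta^3)$. Applying $\partial_{12}$ to (\ref{eq:match}) and using (\ref{eq:commute}), we get
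\begin{equation}\label{eq:second}
(4+\cL)\,\partial_{12}f_{p_\varepsilon}=\eta^2\,\partial_{12}\cC(G)+O(\eta^3).
\end{equation}

We now compute the right-hand side. Because $\partial_{12}G=0$, each term of $\cC(G)$ which has $1$ or $2$ among its indices is independent of $y_2$ or of $y_1$, and so is annihilated by $\partial_{12}$. The three remaining terms involve
\[
\partial_3G=(6+4s_4)s_1+(6-4s_4)s_2+12s_4,\qquad
\partial_{34}G=24+8(s_1-s_2)>0,
\]
and the symmetric expression for $\partial_4G$. Since $\partial_{12}(s_1s_2)=4$,
\[
\partial_{12}\big[(\partial_3G)^2\big]=\partial_{12}\big[(\partial_4G)^2\big]=8(36-16)=160,
\qquad
\partial_{12}\big[(\partial_{34}G)^2\big]=-512 .
\]
It follows that
\begin{align*}
\partial_{12}\cC(G)&=160\big(\beta(s_3+s_4)-1\big)+256\cdot1_{s_3=s_4}\\
&=-32+160\beta(s_3+s_4)+128s_3s_4 .
\end{align*}
The operator $4+\cL$ multiplies these three terms by $4$, $6$ and $8$. Therefore (\ref{eq:second}) gives
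\[
\partial_{12}f_{p_\varepsilon}=\eta^2\Big(-8+\frac{80}{3}\beta(s_3+s_4)+16s_3s_4\Big)+O(\eta^3).
\]
The values at $y_3=y_4=0$ and at $y_3=y_4=1$ sum to $16\eta^2+O(\eta^3)$. For small $\eta$ one of them is positive, so $f_{p_\varepsilon}$ is not submodular.

For $D>4$, append independent uniform bits. By uniqueness in Lemma~\ref{lem:homeo}, the potential of the resulting distribution is still $f_{p_\varepsilon}(y_1,\dots,y_4)$.
\end{proof}

The wrong sign comes from the joint flip of $y_3$ and $y_4$. The variable $y_1$ strengthens their coupling while $y_2$ weakens it, which makes $\partial_{12}[(\partial_{34}G)^2]$ negative. With three variables there is no pair outside $\{1,2\}$, so this term cannot occur.

\subsection{Consequence for optimal transport}

Caffarelli~\cite{Caffarelli} connected optimal transport with the FKG inequality through conditions under which the optimal map satisfies $T(x)\geqslant x$. Order preservation is a different property. It holds in our Gaussian example, where $T=\Sigma^{1/2}$ has non-negative entries, but not in general.

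\begin{corollary}
There is a smooth positive log-supermodular (that is, totally positive) density on $\rb^4$ for which the quadratic-cost optimal map from $\mathcal N(0,I)$ has no monotone version.
\end{corollary}

\begin{proof}
Take standard Gaussian noise and $\varepsilon$ such that $g=f_{p_\varepsilon}$ is not submodular. The density of $p_\varepsilon*\mathcal N(0,\tau^2I)$ is proportional to a marginal of the log-supermodular function $p_\varepsilon(y)e^{-\|x-y\|^2/2\tau^2}$, and is thus log-supermodular~\cite{KR}. By (\ref{eq:ot}) and uniqueness of the maximizer, $y_g$ gives the unique optimal plan from $\mathcal N(0,I)$ to $p_\varepsilon$. When the targets converge weakly and the limiting optimal plan is unique and given by a map, the optimal maps converge in probability~\cite[Corollary~5.23]{Villani}. So the optimal maps converge to $y_g$ almost everywhere along some sequence $\tau\to0$. If they were all monotone, we would have $y_g(u)\leqslant y_g(u+v)$ for almost every $u$, contradicting Lemma~\ref{lem:order}.
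\end{proof}

\section{Graph cuts on the grid}
\label{sec:grid}

The distribution (\ref{eq:peps}) has third-order interactions. In this section, we show that pairwise models are affected too, and that the error does not average out over a large image. The noise is logistic from now on, and $\sigma^2=\pi^2/3$ is its variance. We denote by $W(p,q)$ the minimum of $\E\|X-X'\|_1$ over all couplings of $X\sim p$ and $X'\sim q$. We write $\cut(x)=\sum_{i\sim j}|x_i-x_j|$, the sum being over edges of the grid.

\begin{proposition}\label{prop:grid}
There are constants $\alpha,c,C>0$ with the following property. On every sufficiently large square grid, with $D$ pixels, there is $t\in[-C,C]^D$ such that $p(x)\propto\exp(-\alpha\cut(x)+t^\top x)$ satisfies
\[
W(p,Q_f)\geqslant cD\qquad\text{for every submodular $f$.}
\]
The same bound holds if $f$ is a submodular function of $D+K$ variables, with $K\leqslant cD$, and $Q_f$ is replaced by its marginal on the $D$ pixels.
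\end{proposition}

The bound covers every submodular function, so it applies whatever the features, the regularization and the amount of data. We first construct a finite pairwise counterexample, and then repeat it over the grid.

\subsection{A pairwise counterexample}

Each cubic term of $h$ can be produced by summing out one auxiliary variable, as in the usual graph constructions~\cite{BDGJM,KZ}. In the sampler, however, the auxiliary variables receive their own noise. We make that noise negligible by replacing each of the four original variables with a long, strongly coupled path.

\begin{lemma}\label{lem:pinwheel}
There is a finite induced subgraph $\Gamma$ of $\mathbb Z^2$ and a distribution $P(x)\propto\exp(-\alpha\cut_\Gamma(x)+t^\top x)$ on it, with $\alpha>0$, which is not representable.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ such that the potential $g$ of $p_\varepsilon$ for \emph{Gaussian} noise $\mathcal N(0,\sigma^2)$ is not submodular. Let $\Omega,v,r$ be given by Lemma~\ref{lem:order} for $g$.

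\emph{Construction.} Let $\Gamma_n$ consist of $o=(0,0)$, $o'=(1,1)$ and the four paths
\[
V_1=\{(-l,0)\},\quad V_2=\{(1+l,1)\},\quad V_3=\{(1,1-l)\},\quad V_4=\{(0,l)\},
\]
where $1\leqslant l\leqslant n$. The vertex $o$ is adjacent to the first vertices of $V_1,V_3,V_4$, and $o'$ to those of $V_2,V_3,V_4$. There are no other edges apart from those of the paths. Since $2u_+=|u|+u$, the function
\[
E_n(x)=\sum_{k=1}^4\cut_{V_k}(x)+2\sum_{j\sim o}(x_o-x_j)_++2\sum_{j\sim o'}(x_j-x_{o'})_+
\]
equals $\cut_{\Gamma_n}$ plus a modular term. Consider the distribution proportional to
\[
(e^\varepsilon-1)^{x_o+1-x_{o'}}\,e^{-\alpha E_n(x)} ,
\]
which has the required form. Let $\bar x\in\{0,1\}^4$ list the values of $x$ at the first vertices of the paths. As $\alpha\to\infty$, the distribution converges to a limit supported on $\{E_n=0\}$. On this set, $x$ is constant on each path, and
\[
x_o\leqslant\bar x_1\bar x_3\bar x_4,\qquad 1-x_{o'}\leqslant(1-\bar x_2)(1-\bar x_3)(1-\bar x_4).
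\]
Summing over $x_o$ and $x_{o'}$ shows that $\bar x$ has law $p_\varepsilon$ under the limit. Choose $\alpha=\alpha_n$ so that the total variation distance to the limit is at most $n^{-2}$, and call the resulting distribution $P_n$.

Suppose, for a contradiction, that for every $n$ we have $P_n=Q_{f_n}$ with $f_n$ submodular. Put
\[
Y(z)=\overline{y_{f_n}(z)},\qquad Z_k=n^{-1/2}\sum_{i\in V_k}z_i\quad(1\leqslant k\leqslant4).
\]
The map $Y$ is monotone, and $Z$ converges in law to $\mathcal N(0,\sigma^2I)$.

\emph{The regret tends to zero.} Under any coupling of $z$ with $X\sim P_n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rigid}
\big|\E z^\top X-\sqrt n\,\E Z^\top\bar X\big|\leqslant2\sigma+\E\big[\|z\|_1\,1_{E_n(X)>0}\big]\leqslant2\sigma+\frac{(4n+2)\sigma}{n}.
\end{equation}
The laws of $y_g(Z)$ and of $\bar X$ both converge to $p_\varepsilon$. We can therefore choose a coupling for which $\P(\bar X\neq y_g(Z))\to0$. Apply (\ref{eq:ot}) to this $X$, and (\ref{eq:rigid}) to both $X$ and $y_{f_n}(z)$. As $\E\|Z\|_2^2=4\sigma^2$, we obtain
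\[
\E Z^\top Y\geqslant\E Z^\top\bar X-O(n^{-1/2})\geqslant\E Z^\top y_g(Z)-o(1).
\]
Moreover $\E g(Y)-\E g(y_g(Z))\to0$. Hence $\E R_g(Z,Y)\to0$, and the set $F_n=\{z:R_g(Z,Y(z))\geqslant r/2\}$ satisfies $\P(z\in F_n)\to0$.

\emph{A monotone shift.} Obtain $z'\geqslant z$ by adding $v_k/\sqrt n$ to each coordinate in $V_k$, for each $k$. This replaces $Z$ by $Z+v$. The logistic density satisfies $|(\log\rho)'|\leqslant1$. The likelihood ratio for a shift by $\tau\geqslant0$ thus has mean $1$ and lies within $e^\tau-1$ of $1$, so its second moment is at most $1+(e^\tau-1)^2$. The likelihood ratio of $z'$ with respect to $z$ then has second moment at most $(1+O(1/n))^{4n}=O(1)$. By Cauchy--Schwarz, $\P(z'\in F_n)\to0$.

Since $Y(z)\leqslant Y(z')$, Lemma~\ref{lem:order} shows that $Z\in\Omega$ implies $z\in F_n$ or $z'\in F_n$. Hence $\P(Z\in\Omega)\to0$, which contradicts the Gaussian limit of $Z$.
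\end{proof}

\subsection{From one counterexample to a constant fraction of pixels}

A sampler may couple different copies of $\Gamma$, so Lemma~\ref{lem:pinwheel} cannot be applied to each copy separately. We use regret instead, because it adds up over the copies.

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Take $\Gamma$, $P$ and $\alpha$ from Lemma~\ref{lem:pinwheel}, and let $k=|\Gamma|$. The logistic potential $g=f_P$ is not submodular. Let $\Omega,v,r$ be given by Lemma~\ref{lem:order} for this function. For $u\sim\rho^{\otimes k}$ and any monotone $T:\rb^k\to\{0,1\}^k$, integrating the regret over $\Omega$ and over $\Omega+v$ gives
\begin{equation}\label{eq:r0}
\E R_g(u,T(u))\geqslant r_0:=\frac r2\int_\Omega\min\{\rho^{\otimes k}(u),\rho^{\otimes k}(u+v)\}\,du>0 .
\end{equation}

In a large grid, place $m\geqslant\kappa D$ disjoint, pairwise non-adjacent translates of $\Gamma$, where $\kappa>0$ depends only on $\Gamma$. Call the other pixels the background, and denote restriction to the $j$-th copy by a superscript $(j)$. Let $X_*$ equal $y_g(z^{(j)})$ on the $j$-th copy and $0$ on the background. Under its law $p_*$, the copies are independent with distribution $P$.

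\emph{Every sampler is far from $p_*$.} Let $f$ be submodular on $D+K$ variables, with noise $(z,\tilde z)\in\rb^D\times\rb^K$. Let $X$ be the first $D$ coordinates of $y_f(z,\tilde z)$, let $Q$ be its law, and write $W(Q,p_*)=\delta D$. Choose $X'\sim Q$ with $\E\|X'-X_*\|_1=\delta D$, and complete it to a sample from $Q_f$. By (\ref{eq:ot}) and Cauchy--Schwarz,
\[
\E z^\top X\geqslant\E z^\top X'-\E\|\tilde z\|_1\geqslant\E z^\top X_*-\sigma D\sqrt\delta-\sigma K .
\]
The vector $X$ has the same law as $X'$. Its expected number of ones on the background is thus at most $\delta D$, and the background contributes at most $\sigma D\sqrt\delta$ to $\E z^\top X$. For the same reason,
\[
\sum_{j=1}^m\E\big[g(X^{(j)})-g(X_*^{(j)})\big]\leqslant2\|g\|_\infty\delta D .
\]
Combining these estimates gives
\[
\sum_{j=1}^m\E R_g(z^{(j)},X^{(j)})\leqslant2\sigma D\sqrt\delta+2\|g\|_\infty\delta D+\sigma K .
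\]
Conditionally on all the noise outside the $j$-th copy, $X^{(j)}$ is a monotone function of $z^{(j)}$. By (\ref{eq:r0}), the left-hand side is at least $\kappa r_0D$. Choose $c>0$ such that $2\sigma\sqrt{2c}+4\|g\|_\infty c+\sigma c<\kappa r_0$. Then $K\leqslant cD$ implies $\delta\geqslant2c$.

\emph{A grid model close to $p_*$.} At each pixel of a copy, let $t_i$ be the field of $P$ plus $\alpha$ times the number of background neighbours. On the background, let $t_i=-M$. Under the resulting model $p$, each background pixel equals $1$ with probability at most $e^{4\alpha-M}$. Given the background, the copies are independent, and a copy whose neighbours all vanish has law $P$. A background pixel touches at most four copies, so
\[
W(p,p_*)\leqslant(1+4k)\,e^{4\alpha-M}D .
\]
This is at most $cD$ for a large constant $M$, and the triangle inequality concludes the proof.
\end{proof}

Proposition~\ref{prop:grid} concerns the joint law of the image. Single-pixel marginals can always be matched through the modular term, as observed in~\cite{SB}. The proof does not give useful numerical values for $\alpha$ or $c$.

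\section{Extension to latent variables}
\label{sec:latent}

Proposition~\ref{prop:grid} shows that a sublinear number of latent variables does not help. In this section, we allow any finite number of them, each with its own standard logistic perturbation. The \emph{visible law} of $f:\{0,1\}^{D+K}\to\rb$ is the marginal of $Q_f$ on the first $D$ coordinates.

Let $\mathcal M_D$ be the set of laws of $\Psi(\omega)$, where $\omega$ is a finite vector of independent bits and $\Psi$ is a monotone map into $\{0,1\}^D$. This class is studied by Kahn~\cite{Kahn} under the name ``finitely many underlying independents''. It contains all log-supermodular distributions, by a sequential sampling argument recorded there, which we adapt in part (b) below.

\begin{proposition}\label{prop:latent}
\begin{itemize}
\item[(a)] The visible laws of graph cuts, the visible laws of all submodular functions, and the set $\mathcal M_D$ have the same closure.
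\item[(b)] Every strictly log-supermodular distribution is exactly the visible law of a graph cut.
\end{itemize}
\end{proposition}

This contrasts with the other two uses of graph cuts. Minimizing over latent variables does not produce all submodular functions of four variables~\cite{ZCJ}, and summing over them does not produce all log-supermodular ones~\cite{BDGJM}.

\subsection{Simulating a monotone circuit}

We use widely separated weights to make a global minimization behave sequentially. A similar separation of scales links Brenier maps to triangular maps in~\cite{CGSa}.

\begin{lemma}\label{lem:circuit}
Let $\Psi:\{0,1\}^m\to\{0,1\}^D$ be monotone. There are graph cuts $f_{n,q}$, for $n\geqslant1$ and $q\in(0,1)^m$, which depend continuously on $q$ for each $n$, with the following property. As $n\to\infty$, their visible laws converge, uniformly in $q$, to the law of $\Psi(\omega)$ for independent bits with $\P(\omega_j=1)=q_j$.
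\end{lemma}

\begin{proof}
Compute $\Psi$ by a monotone circuit with inputs $1,\dots,m$ and gates $m+1,\dots,N$, the $D$ outputs being distinct gates. Gate $l$ equals $1$ if and only if $x_{a(l)}+x_{b(l)}>\gamma_l$, where $a(l),b(l)<l$ may coincide and $\gamma_l\in\{-\frac12,\frac12,\frac32,\frac52\}$. This covers conjunctions, disjunctions, copies and constants. The outputs are the visible variables.

Extend each input $j$ into a path $V_j$ with $n$ vertices, and let $S_j=\sum_{i\in V_j}z_i$. Define $\tau_j$ by $\P(S_j+\tau_j>0)=q_j$, and put $\omega_j=1_{S_j+\tau_j>0}$. With $M_l=10^{-l}n^{1/4}$, set
\[
f_{n,q}(x)=\sum_{j=1}^m\big(n^2\cut_{V_j}(x)-\tau_jx_j\big)-\sum_{l=m+1}^NM_l\,x_l\big(x_{a(l)}+x_{b(l)}-\gamma_l\big).
\]
This is a graph cut, since $-2x_ix_l=|x_i-x_l|-x_i-x_l$. Consider the event that, for all inputs $j$ and gates $l$,
\[
\sum_{i\in V_j}|z_i|<n^2,\qquad|S_j+\tau_j|>n^{1/4},\qquad|z_l|<M_l/4 .
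\]
Its probability tends to one, uniformly in $q$. For the second condition, this follows from the uniform convergence of distribution functions in the central limit theorem. On this event, the maximizer has three properties.
\begin{itemize}
\item[--] Each path is constant. Otherwise, setting all of $V_j$ to $x_j$ would gain at least $n^2$ and lose at most $\sum_{i\in V_j}|z_i|$.
\item[--] Each input satisfies $x_j=\omega_j$. Otherwise, flipping $V_j$ would gain $|S_j+\tau_j|$ and lose at most $2\sum_lM_l<n^{1/4}$.
\item[--] Each gate is correct given its two inputs. Otherwise, flipping $x_l$ would gain at least $M_l/2$ and lose at most $2\sum_{l'>l}M_{l'}+|z_l|<(\frac29+\frac14)M_l<M_l/2$.
\end{itemize}
The visible coordinates then equal $\Psi(\omega)$.
\end{proof}

\subsection{Approximate and exact representation}

\begin{proof}[Proof of Proposition~\ref{prop:latent}]
(a) By Lemma~\ref{lem:circuit}, each element of $\mathcal M_D$ is a limit of visible laws of graph cuts, and graph cuts are submodular. It remains to approximate the visible law of a submodular $f$ by elements of $\mathcal M_D$. The map $y_f$ is monotone, and locally constant outside a null set. Rounding each noise coordinate to increasingly fine and wide finite grids therefore gives laws that converge to $Q_f$. A random variable $\xi$ with finite support $a_0<\dots<a_N$ is, in law, a monotone function of independent bits: take $\max\{a_l:\omega_l=1\}$, with $\P(\omega_l=1)=\P(\xi=a_l\mid\xi\leqslant a_l)$. The visible marginals of the approximating laws thus belong to $\mathcal M_D$.

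(b) Let $p$ be strictly log-supermodular. For $i<d$, the function $p(y)e^{-\eta y_iy_d}$ is log-supermodular for small $\eta>0$, and so is its marginal on $y_1,\dots,y_d$. It follows that
\[
\psi^p_d(y_1,\dots,y_{d-1})=-\log p(y_d=0\mid y_1,\dots,y_{d-1})
\]
is positive and strictly increasing in each variable.

Let $U$ range over the non-empty upward-closed subsets of $\{0,1\}^{d-1}$. There are $\delta>0$ and a closed ball $\mathcal B$ centred at $p$, in the relative interior of the simplex, such that $\phi^{p'}_d=\psi^{p'}_d-\delta\sum_U1_U$ is non-negative and monotone for all $p'\in\mathcal B$ and all $d$. Decomposing $\phi^{p'}_d$ along its level sets gives
\[
\psi^{p'}_d=\sum_Uc_{d,U}(p')\,1_U,\qquad
c_{d,U}(p')=\delta+\Big(\min_U\phi_d^{p'}-\max_{U^c}\phi_d^{p'}\Big)_+ ,
\]
where a maximum over the empty set is $0$. These coefficients are positive and continuous in $p'$.

Take independent bits with $\P(\omega_{d,U}=1)=1-e^{-c_{d,U}(p')}$, and define successively
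\[
y_d=\max_U\ \omega_{d,U}\,1_U(y_1,\dots,y_{d-1}).
\]
This is a monotone map $y=\Psi(\omega)$ which does not depend on $p'$. The conditional probability of $y_d=0$ is $e^{-\psi_d^{p'}}$, so $y$ has law $p'$.

Let $\Phi_n(p')$ be the visible law of the graph cut provided by Lemma~\ref{lem:circuit} for these bits. The maps $\Phi_n$ are continuous by Lemma~\ref{lem:homeo}, and they converge to the identity uniformly on $\mathcal B$. For large $n$, the map $p'\mapsto p+p'-\Phi_n(p')$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_n(p')=p$.
\end{proof}

\section{Conclusion}

We have shown that logistic perturb-and-MAP learning recovers every log-supermodular distribution only in dimension at most three. In higher dimension the transport potential of the data can leave the submodular cone, even for a grid cut with a modular term, and no choice of submodular features repairs the resulting error. Latent variables do repair it, and graph cuts are then sufficient.

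Two questions remain open. Our grid counterexample has strong couplings and a non-uniform field, and we do not know whether weakly coupled or zero-field ferromagnetic Ising models are representable. Our latent construction is also very large, whereas the lower bound on the number of latent variables is only linear.

\end{document}
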